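\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{ass}{Assumption}

\title{On the Sublinear Regret of GP-UCB: A Proof by Rank-One Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the kernelized bandit problem, a learner tries to maximize an unknown
element of a reproducing kernel Hilbert space from noisy, adaptively chosen
evaluations. Whitehouse, Wu, and Ramdas showed that the GP-UCB algorithm,
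suitably regularized, has regret $\widetilde O(T^{\frac{3+\beta}{2+2\beta}})$
when the eigenvalues of the kernel decay like $n^{-\beta}$. Their proof rests on
two substantial results: a self-normalized concentration inequality in Hilbert
space and a bound on the maximum information gain. We give a complete proof of
their theorem in which each of these takes a few lines and comes from the
formulas for a rank-one update. The probabilistic step is one-dimensional. It
uses no multivariate Gaussian integral, no Gaussian process, and no
finite-dimensional approximation of the Hilbert space. The proof applies to the
same algorithm with the same confidence radius, covers every positive
regularization parameter, and gives the rate without logarithmic factors.
\end{abstract}

\section{Introduction}

Many sequential decision problems ask for the maximum of a function that can
only be evaluated with noise, one point at a time. The kernelized bandit model
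\cite{srinivas,chowdhury} takes this function $f^\ast$ to lie in the reproducing
kernel Hilbert space (RKHS) $H$ of a kernel $k$ on a bounded set
$\calX\subset\R^d$. In round $t$ the learner picks $X_t\in\calX$ and sees
$Y_t=f^\ast(X_t)+\epsilon_t$. With $x^\ast$ a maximizer of $f^\ast$, its regret
after $T$ rounds is
\[
R_T:=\sum_{t=1}^T r_t,\qquad r_t:=f^\ast(x^\ast)-f^\ast(X_t).
\]

\begin{ass}\label{ass:model}
There are known constants $D,\sigma>0$ such that (a) $\|f^\ast\|_H\le D$, and
(b) each $\epsilon_t$ is $\sigma$-subGaussian given $(Y_{1:t-1},X_{1:t})$.
\end{ass}

The GP-UCB algorithm surrounds a ridge regression estimate of $f^\ast$ with a
confidence ellipsoid and plays optimistically. Whitehouse, Wu, and Ramdas
\cite[Theorem 2]{wwr} proved that with regularization $\rho$ its regret is
$O(\gamma_T(\rho)\sqrt T+\sqrt{\rho\gamma_T(\rho)T})$, where $\gamma_T(\rho)$ is
the maximum information gain. By letting $\rho$ grow with $T$, they deduced
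sublinear regret under polynomial eigendecay.

Most of the work behind this theorem lies in two inputs. The first is the
validity of the ellipsoid. It is usually proved by averaging exponential
supermartingales over a Gaussian law on many directions at once and then
evaluating the average. The law may live on the Hilbert space \cite{ay12}, on
subspaces whose dimension tends to infinity \cite{wwr}, or on the function
values at the points played \cite{flynnreeb}. The second input is a bound on
$\gamma_T(\rho)$. It is proved by cutting the kernel into a low-rank part and a
remainder, bounding each, and tuning the cut \cite{vakili,jat}. We show that the
theorem needs neither construction.

\subsection{Contributions}

We prove Theorem 2 of \cite{wwr} in full. The only results we import are Ville's
inequality and the Mercer expansion in terms of which eigendecay is defined.

\begin{enumerate}
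\item In Section~\ref{sec:conc}, we show that the ellipsoid is valid by looking
at a single round. We write down the exponential of the squared estimation
error, normalized by a determinant. Each round multiplies it by a ratio of two
normal densities \emph{on the real line}, and this ratio has conditional mean at
most one. The dimension of $H$ plays no role, and the bias of the estimator
enters only as an initial condition.

\item In Section~\ref{sec:reg}, we bound the regret. The determinant formula
used in Section~\ref{sec:conc} makes the bounds on $r_t^2$ telescope. Applied to
the terms of the Mercer expansion instead of the rounds, the same formula bounds
$\gamma_T(\rho)$, with no cut to tune.
\end{enumerate}

The contribution is the proof. The idea of tuning $\rho$ belongs to \cite{wwr},
the confidence bound we obtain appears in \cite{flynnreeb}, and the order of our
information gain bound follows from \cite{jat}. Our one-round computation joins
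a classical least squares recursion \cite{laiwei,zhdanov} to the predictive
likelihood ratios of \cite{kirschner,clerico}. We compare with the shortest
earlier proofs known to us in Sections~\ref{sec:conc} and~\ref{sec:reg}, and
give further attribution in Appendix~\ref{app:related}.

\section{Background and Problem Statement}\label{sec:back}

\paragraph{Notation.}
For $f,g$ in a real Hilbert space $H$, we write $f^\top g$ for
$\langle f,g\rangle_H$ and $fg^\top$ for the operator
$h\mapsto\langle g,h\rangle_H f$. For a positive operator $A$, we set
$\|f\|_A^2:=f^\top Af$. If $V$ is positive semidefinite of finite rank,
$\det(\id_H+V)$ is the product of $1+\lambda$ over its nonzero eigenvalues
$\lambda$, counted with multiplicity. Given $\rho>0$ and $g_1,g_2,\ldots\in H$,
we put
\[
V_t:=\sum_{s=1}^t g_sg_s^\top,\qquad A_t:=\rho\,\id_H+V_t,\qquad
\Delta_t:=\det(\id_H+\rho^{-1}V_t),\qquad w_t:=g_t^\top A_{t-1}^{-1}g_t .
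\]
In particular $V_0=0$ and $\Delta_0=1$. Our main tools are the
Sherman--Morrison formula and the matrix determinant lemma.

\begin{fact}[\textbf{Rank-one update}]\label{fact:rank}
For every $t\ge1$,
\[
A_t^{-1}=A_{t-1}^{-1}-\frac{A_{t-1}^{-1}g_tg_t^\top A_{t-1}^{-1}}{1+w_t}
\qquad\text{and}\qquad \Delta_t=(1+w_t)\,\Delta_{t-1}.
\]
\end{fact}

\begin{proof}
For the first formula, multiply its right side by $A_t=A_{t-1}+g_tg_t^\top$. For
the second, take ordinary determinants in
$A_t=A_{t-1}(\id_H+A_{t-1}^{-1}g_tg_t^\top)$ on the invariant subspace
$\mathrm{span}\{g_1,\dots,g_t\}$. The operator $A_{t-1}^{-1}g_tg_t^\top$ has
rank at most one and trace $w_t$, so the last factor has determinant $1+w_t$.
\end{proof}

\paragraph{Basics on RKHSs.}
Every $f$ in the RKHS $H$ satisfies $f(x)=f^\top k(\cdot,x)$, and hence
$|f(x)|\le\|f\|_H\sqrt{k(x,x)}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues
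of the integral operator of $k$ on $L^2(\calX)$, with orthonormal eigenfunctions
$\phi_n$. As in \cite{wwr}, we work in the setting of Mercer's theorem, so that
$H$ is separable and
\begin{equation}\label{eq:mercer}
k(x,y)=\sum_{n\ge1}\mu_n\phi_n(x)\phi_n(y)\qquad\text{for all }x,y\in\calX.
\end{equation}

\begin{ass}\label{ass:kernel}
There are constants $L,B>0$ such that, for all $x,y\in\calX$ and $n\geq 1$,
(a) $|k(x,y)|\le L$, and (b) $|\phi_n(x)|\le B$.
\end{ass}

\paragraph{Complexity of RKHSs.}
The kernel has \emph{$(C,\beta)$-polynomial eigendecay} if
$\mu_n\le Cn^{-\beta}$ for all $n$. Given points $x_1,\dots,x_t$, take
$g_s=k(\cdot,x_s)$ and $K_t:=(k(x_i,x_j))_{i,j\le t}$. The \emph{maximum
information gain} is
\[
\gamma_t(\rho):=\sup_{x_1,\dots,x_t\in\calX}\tfrac12\log\Delta_t
=\sup_{x_1,\dots,x_t\in\calX}\tfrac12\log\det(I_t+\rho^{-1}K_t).
\]
The two forms agree because $V_t$ and $K_t$ have the same nonzero eigenvalues.

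\paragraph{Basics on martingale concentration.}
A random variable $\epsilon$ is $\sigma$-subGaussian given $\calF$ if
\begin{equation}\label{eq:subg}
\E\big(e^{\lambda\epsilon-\lambda^2\sigma^2/2}\mid\calF\big)\le1
\end{equation}
for all real $\lambda$. The inequality then holds for $\calF$-measurable
$\lambda$ as well, since these are constants under the conditioning.

\begin{fact}[\textbf{Ville's inequality} \cite{ville}]\label{fact:ville}
If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, and
$\delta\in(0,1)$, then $\mathbb P(\exists t: M_t\ge1/\delta)\le\delta$.
\end{fact}

\section{A One-Dimensional Proof of Self-Normalized Concentration}
\label{sec:conc}

The next theorem is the self-normalized inequality of Abbasi-Yadkori
\cite{ay12}, with the sum allowed to start at any point $S_0$. The case $S_0=0$
is Theorem 1 of \cite{wwr}.

\begin{theorem}\label{thm:conc}
Let $H$ be a separable Hilbert space and $(\calF_t)_{t\ge0}$ a filtration. For
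$t\ge1$, let $g_t\in H$ be $\calF_{t-1}$-measurable, and let $\epsilon_t$ be
$\calF_t$-measurable and $\sigma$-subGaussian given $\calF_{t-1}$. Fix $\rho>0$
and $S_0\in H$, and set $S_t:=S_{t-1}+\epsilon_tg_t$ and
$Q_t:=S_t^\top A_t^{-1}S_t$. Then
\[
M_t:=\frac1{\sqrt{\Delta_t}}\exp\Big(\frac{Q_t-Q_0}{2\sigma^2}\Big)
\]
is a nonnegative supermartingale. Hence, for $\delta\in(0,1)$, with probability
at least $1-\delta$,
\[
Q_t\le Q_0+\sigma^2\log(\Delta_t/\delta^2)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Dividing $S_0$ and the noise by $\sigma$, we may assume $\sigma=1$. Fix $t\ge1$
and write $\epsilon=\epsilon_t$, $w=w_t$, and $m=g_t^\top A_{t-1}^{-1}S_{t-1}$.
The numbers $w$ and $m$ are $\calF_{t-1}$-measurable. By Fact~\ref{fact:rank},
\begin{equation}\label{eq:step}
Q_t-Q_{t-1}=2m\epsilon+w\epsilon^2-\frac{(m+w\epsilon)^2}{1+w}
=\epsilon^2-\frac{(\epsilon-m)^2}{1+w},
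\end{equation}
and $\Delta_t/\Delta_{t-1}=1+w$. Let $p_v$ be the density of $N(0,v)$, and put
$\lambda_z:=m+\sqrt w\,z$. Then
\begin{equation}\label{eq:ratio}
\frac{M_t}{M_{t-1}}=\frac{p_{1+w}(\epsilon-m)}{p_1(\epsilon)}
=\int_\R\frac{p_1(\epsilon-\lambda_z)}{p_1(\epsilon)}\,p_1(z)\,dz
=\int_\R e^{\lambda_z\epsilon-\lambda_z^2/2}\,p_1(z)\,dz,
\end{equation}
where the middle equality says that $N(m,1+w)$ is the convolution of $N(m,w)$
and $N(0,1)$. By \eqref{eq:subg} and Tonelli's theorem, the right side has
conditional mean at most one given $\calF_{t-1}$. So $(M_t)$ is a
supermartingale with $M_0=1$, and Fact~\ref{fact:ville} gives the last claim.
\end{proof}

In the bandit problem we take $g_t:=k(\cdot,X_t)$, and the ridge estimator is
$f_t:=A_t^{-1}\sum_{s\le t}Y_sg_s$. For the right starting point, $Q_t$ is
exactly its squared error.

\begin{corollary}\label{cor:ellipsoid}
Under Assumption~\ref{ass:model}, with probability at least $1-\delta$,
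\[
\|f_t-f^\ast\|_{A_t}^2\le\rho D^2+\sigma^2\log(\Delta_t/\delta^2)
\qquad\text{for all }t\ge0.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:conc} with $\calF_t$ generated by $(Y_{1:t},X_{1:t+1})$
and $S_0:=-\rho f^\ast$. Since $Y_s=g_s^\top f^\ast+\epsilon_s$, we have
$A_t(f_t-f^\ast)=S_t$. Thus $Q_t=\|f_t-f^\ast\|_{A_t}^2$ and
$Q_0=\rho\|f^\ast\|_H^2\le\rho D^2$.
\end{proof}

It is instructive to compare this with the earlier routes to the ellipsoid.

\begin{itemize}
\item The proof in \cite{wwr} imports the multivariate mixture theorem of
\cite{aps} and transfers it to $N$-dimensional subspaces of $H$. To let
$N\to\infty$, it needs convergence in operator norm, continuity of the Fredholm
determinant in trace norm, and Fatou's lemma. A further lemma separates bias
from noise.

\item The most direct complete treatment we know is that of Flynn and Reeb
\cite{flynnreeb}, who avoid the limit and reach the radius in
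Corollary~\ref{cor:ellipsoid}. They invoke a mixture theorem for predictable,
mutually consistent laws on $\R^t$ \cite{flynn23} and evaluate a $t$-dimensional
Gaussian integral. They then rearrange the resulting constraint on the residuals
into an ellipsoid in $H$, and show that the quadratic forms in $Y_{1:t}$ in its
radius cancel.
\end{itemize}

Both proofs construct a mixture and then have to relate it to the estimation
error. We start from the estimation error, whose one-round change depends on the
past only through the two numbers $m$ and $w$. Equations \eqref{eq:step} and
\eqref{eq:ratio} replace all the steps just listed, including the imported
mixture theorems.

\section{A Short Regret Analysis of GP-UCB}\label{sec:reg}

Algorithm~\ref{alg:ucb} is the algorithm analyzed in
\cite{wwr}.\footnote{The pseudocode there initializes $V_0$ to $\rho\,\id_H$ and
later adds $\rho\,\id_H$ again. We follow that paper's definition of $V_t$ and
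its analysis, in which $\rho$ is added once. As there, maxima are assumed to be
attained and measurably selected.} We use the same radii,
\begin{equation}\label{eq:radius}
U_0:=\sqrt\rho\,D,\qquad
U_t:=\sigma\sqrt{\log(\Delta_t/\delta^2)}+\sqrt\rho\,D\quad(t\ge1).
\end{equation}
Since $f_0=0$, the first confidence set is the ball $\{f:\|f\|_H\le D\}$.

\begin{algorithm}[h]
\caption{GP-UCB}\label{alg:ucb}
\begin{algorithmic}
\Require Regularization $\rho>0$, radii $(U_t)_{t\ge0}$, horizon $T$.
\For{$t=1,\dots,T$}
\State Form $\calE_{t-1}:=\{f\in H:\|f-f_{t-1}\|_{A_{t-1}}\le U_{t-1}\}$.
\State Choose $(X_t,\widetilde f_t)$ maximizing $f(x)$ over
$(x,f)\in\calX\times\calE_{t-1}$.
\State Play $X_t$, observe $Y_t$, and compute $A_t$ and $f_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reg}
Suppose Assumptions~\ref{ass:model} and \ref{ass:kernel}(a) hold. Let $T\ge1$,
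$\rho>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$,
Algorithm~\ref{alg:ucb} with the radii \eqref{eq:radius} satisfies
\begin{equation}\label{eq:main}
R_T\le4c\,\gamma_T(\rho)\sqrt T+4D\sqrt{\rho\,\gamma_T(\rho)\,T},
\qquad c:=\sqrt{2\sigma^2+4\sigma^2\log(1/\delta)+LD^2}.
\end{equation}
Suppose also that Assumption~\ref{ass:kernel}(b) holds and that $k$ has
$(C,\beta)$-polynomial eigendecay with $\beta>1$. Then for
$\rho\asymp T^{\frac1{1+\beta}}$, on the same event,
\[
R_T=O\Big(T^{\frac{3+\beta}{2+2\beta}}\Big)=o(T).
\]
\end{theorem}

\begin{corollary}\label{cor:matern}
Let $k$ be a Mat\'ern kernel of smoothness $\nu$ on a bounded set
$\calX\subset\R^d$, and let $\rho\asymp T^{\frac d{2\nu+2d}}$. Under
Assumption~\ref{ass:model}, $R_T=O\big(T^{\frac{\nu+2d}{2\nu+2d}}\big)$ with
probability at least $1-\delta$.
\end{corollary}

Theorem~\ref{thm:reg} contains Theorem 2 of \cite{wwr}, with $O$ in place of
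$\widetilde O$. That theorem is stated for all $\rho>0$, although its proof uses
a lemma that requires $\rho\ge\max\{1,L\}$. The proof below covers the whole
range.

Under Assumption~\ref{ass:kernel}, which is in force throughout \cite{wwr},
Corollary~\ref{cor:matern} is the case $\beta=(2\nu+d)/d$ of the theorem. Part
(b) of that assumption does not seem to have been verified for Mat\'ern kernels
\cite{jat}, so Appendix~\ref{app:matern} proves the corollary without it. The
proof of Theorem~\ref{thm:reg} does not use the appendices.

The following lemma takes the place of the information gain bound of Vakili,
Khezeli, and Picheny \cite{vakili}, which \cite{wwr} quotes.

\begin{lemma}\label{lem:det}
Let $a>0$ and $\beta>1$. If $v_1,v_2,\ldots\in\R^T$ satisfy
$\|v_n\|_2^2\le an^{-\beta}$, then
\[
\log\det\Big(I_T+\sum_{n\ge1}v_nv_n^\top\Big)\le c_\beta\,a^{1/\beta},
\qquad c_\beta:=\int_0^\infty\log(1+u^{-\beta})\,du<\infty.
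\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:rank} in $\R^T$ with $\rho=1$ and $g_n=v_n$. Since
$A_{n-1}\succeq I_T$, adding the $n$th term multiplies the determinant by
$1+w_n\le1+\|v_n\|_2^2$. The series of $T\times T$ matrices converges, so the
left side is at most
\[
\sum_{n\ge1}\log(1+an^{-\beta})\le\int_0^\infty\log(1+au^{-\beta})\,du
=c_\beta\,a^{1/\beta}.
\]
The integral $c_\beta$ is finite because its integrand is at most $u^{-\beta}$
and grows only logarithmically at $0$.
\end{proof}

By comparison, \cite{vakili} cuts the Mercer expansion at an index, factors the
determinant, bounds the two factors separately, and optimizes the index, losing
a logarithm. The proof in \cite{jat} avoids the loss by bounding the effective
dimension through such a decomposition and integrating over the regularization
parameter. Adding the terms one at a time makes these steps unnecessary.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}}]
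Write $\gamma=\gamma_T(\rho)$. We always have $f^\ast\in\calE_0$. We work on the
event of Corollary~\ref{cor:ellipsoid}, on which $f^\ast\in\calE_t$ for all
$t\ge1$ as well.

\emph{The general bound.}
Both $\widetilde f_t$ and $f^\ast$ lie in $\calE_{t-1}$, and the radii are
nondecreasing. The choice of $(X_t,\widetilde f_t)$ and the Cauchy--Schwarz
inequality give, for $t\le T$,
\[
0\le r_t\le(\widetilde f_t-f^\ast)^\top g_t
\le\|\widetilde f_t-f^\ast\|_{A_{t-1}}\sqrt{w_t}\le2U_T\sqrt{w_t}.
\]
Also $r_t\le2D\sqrt L$. Together these give
$r_t^2+w_tr_t^2\le4(U_T^2+LD^2)\,w_t$. Since $w/(1+w)\le\log(1+w)$,
Fact~\ref{fact:rank} yields
\[
r_t^2\le4(U_T^2+LD^2)\log(\Delta_t/\Delta_{t-1}).
\]
Sum over $t$, and use $\log\Delta_T\le2\gamma$ and
$U_T^2\le2\sigma^2\log(\Delta_T/\delta^2)+2\rho D^2$:
\[
R_T^2\le T\sum_{t=1}^Tr_t^2
\le8T\gamma\,\big(4\sigma^2\gamma+2\rho D^2+4\sigma^2\log(1/\delta)+LD^2\big).
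\]
If $2\gamma\ge1$, we may multiply the last two terms in the parentheses by
$2\gamma$. This gives $R_T^2\le16c^2\gamma^2T+16D^2\rho\gamma T$, and
\eqref{eq:main} follows. If $2\gamma<1$, the design that repeats one point $x$
shows that $Tk(x,x)/\rho\le e^{2\gamma}-1\le4\gamma$. Then
$|f^\ast(x)|\le2D\sqrt{\rho\gamma/T}$ for every $x$, so
$R_T\le4D\sqrt{\rho\gamma T}$, and \eqref{eq:main} holds again.

\emph{Polynomial eigendecay.}
Given $x_1,\dots,x_T\in\calX$, set
$v_n:=\sqrt{\mu_n/\rho}\,(\phi_n(x_1),\dots,\phi_n(x_T))^\top$. By
\eqref{eq:mercer}, $\rho^{-1}K_T=\sum_nv_nv_n^\top$, and by hypothesis
$\|v_n\|_2^2\le(CB^2T/\rho)\,n^{-\beta}$. Lemma~\ref{lem:det} gives
\[
\gamma\le\frac{c_\beta}2\Big(\frac{CB^2T}\rho\Big)^{1/\beta}.
\]
For $\rho\asymp T^{\frac1{1+\beta}}$ the right side is $O(\rho)$. Both terms of
\eqref{eq:main} are then $O(\rho\sqrt T)=O\big(T^{\frac{3+\beta}{2+2\beta}}\big)$,
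and the exponent is less than one because $\beta>1$.
\end{proof}

\section{Conclusion}

We have derived the sublinear regret of GP-UCB from three uses of the rank-one
update formulas. They reduce concentration in a Hilbert space to a convolution
of two normal laws on the line, they make the regret bounds telescope, and they
control the information gain one eigenfunction at a time.

The argument does not improve the exponent of \cite{wwr}, which for Mat\'ern
kernels remains above the exponent $\frac{\nu+d}{2\nu+d}$ in the lower bound of
\cite{scarlett}. It also relies on each observation being a scalar. For
martingales whose increments have covariance of higher rank, as in \cite{janz},
a single step is no longer a one-dimensional problem.

\appendix

\section{Related Work}\label{app:related}

GP-UCB and its analysis through information gain are due to Srinivas et al.\
\cite{srinivas}. The first half of our proof of Theorem~\ref{thm:reg} is the
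standard optimism and elliptical potential argument \cite{srinivas,aps}. Flynn
and Reeb \cite{flynnreeb} also allow arbitrary $\rho$, by counting the rounds
with $w_t\ge1$ separately.

The process $M_t$ comes from the method of mixtures \cite{pena,aps}, which was
carried over to kernels in \cite{ay12,chowdhury,durand}. Expanding $Q_t$ by the
Sherman--Morrison formula is a classical step in stochastic regression; see Lai
and Wei \cite{laiwei}. When $S_0=-\rho f^\ast$, the quantity $\epsilon-m$ in
\eqref{eq:step} is the prediction error $Y_t-f_{t-1}(X_t)$, and the sum of
\eqref{eq:step} over $t$ is equivalent to the ridge regression identity of
Zhdanov and Kalnishkan \cite{zhdanov}.

In Bayesian terms, \eqref{eq:ratio} is a posterior predictive likelihood ratio.
Products of such ratios underlie the sequential mixing framework of Kirschner et
al.\ \cite{kirschner} and the online-to-confidence-set conversions of Clerico et
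al.\ \cite{clerico}. The former recover the linear regression ellipsoid by
Gaussian mixing and remark that it can be kernelized. Our supermartingale is
thus a known one. What we do differently is to read its factors off
\eqref{eq:step}, so that no prior, posterior, or marginal likelihood has to be
defined or computed.

Two recent papers are close in spirit. Chen et al.\ \cite{chen} derive
finite-dimensional self-normalized bounds from a regret bound for online
regression and a scalar supermartingale. Janz \cite{janz} verifies a Bennett
analogue of $M_t$ one step at a time for bounded increments, using an
interpolation of the covariance. For the subGaussian process, his Remark 3.1
uses a cylindrical Gaussian mixture interpreted through finite-dimensional
projections.

The determinant inequality in Lemma~\ref{lem:det} is a form of Hadamard's
inequality. Seeger, Kakade, and Foster \cite{seeger} bound the expected
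information gain of a random design by a similar sum over Mercer eigenvalues,
and the comparison of such a sum with an integral appears in
\cite[Remark 4.1]{janz}. Worst-case bounds without logarithmic factors are
proved in \cite[Corollaries 3 and 7]{jat}.

\section{A Technical Lemma for Corollary~\ref{cor:matern}}\label{app:matern}

The bound below is Corollary 7 of \cite{jat}, where it is deduced from sampling
inequalities in Sobolev spaces. We derive it from Lemma~\ref{lem:det} by the
standard device of multiplying by a cutoff and expanding in a Fourier series. We
use only that a Mat\'ern kernel of smoothness $\nu$, with any bandwidth, has the
form
\[
k(x,y)=\int_{\R^d}s(\omega)\,e^{i\omega\cdot(x-y)}\,d\omega,\qquad
0\le s(\omega)\lesssim(1+|\omega|)^{-q},\qquad q:=2\nu+d;
\]
see \cite[Section 4.2]{rw}. Here $\lesssim$ hides constants that depend only on
$k$ and $\calX$.

\begin{lemma}\label{lem:matern}
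For a Mat\'ern kernel on a bounded set,
$\gamma_T(\rho)\lesssim(T/\rho)^{d/q}$ for all $T\ge1$ and $\rho>0$.
\end{lemma}

\begin{proof}
Rescaling changes only the bandwidth, so assume $\calX\subset[-1,1]^d$. Fix a
smooth function $\chi$ that equals $1$ on $[-1,1]^d$ and has compact support in
$(-\pi,\pi)^d$. Then $h(\xi):=(2\pi)^{-d}\int\chi(x)e^{-i\xi\cdot x}dx$ decays
faster than any power of $|\xi|$. The Fourier series of
$\chi(x)e^{i\omega\cdot x}$ on $[-\pi,\pi]^d$ gives
\[
e^{i\omega\cdot x}=\sum_{n\in\mathbb Z^d}h(n-\omega)\,e^{in\cdot x}
\qquad(x\in\calX,\ \omega\in\R^d).
\]
Fix $x_1,\dots,x_T\in\calX$ and $b\in\R^T$, and let
$F(\omega):=\sum_{t\le T}b_te^{i\omega\cdot x_t}$. Then
$F(\omega)=\sum_nh(n-\omega)F(n)$. Since
$\sup_\omega\sum_n|h(n-\omega)|<\infty$, the Cauchy--Schwarz inequality gives
$|F(\omega)|^2\lesssim\sum_n|h(n-\omega)|\,|F(n)|^2$. Therefore
\[
b^\top K_Tb=\int s(\omega)|F(\omega)|^2d\omega
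\lesssim\sum_n|F(n)|^2\int\frac{|h(n-\omega)|}{(1+|\omega|)^{q}}\,d\omega
\lesssim\sum_n\frac{|F(n)|^2}{(1+|n|)^{q}},
\]
where the last step uses $1+|n|\le(1+|\omega|)(1+|n-\omega|)$ and the decay of
$h$.

Now $|F(n)|^2=(\sum_tb_t\cos(n\cdot x_t))^2+(\sum_tb_t\sin(n\cdot x_t))^2$. So
$\rho^{-1}K_T\preceq\sum_jv_jv_j^\top$, where each frequency $n$ contributes two
vectors $v_j\in\R^T$ with $\|v_j\|_2^2\lesssim(T/\rho)(1+|n|)^{-q}$. List the
vectors in order of nondecreasing $|n|$. If the $j$th has frequency $n$, then
$j\le2(2|n|+1)^d$, and hence $\|v_j\|_2^2\lesssim(T/\rho)\,j^{-q/d}$. The
determinant is monotone on positive definite matrices, so Lemma~\ref{lem:det}
with $\beta=q/d>1$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:matern}}]
The kernel is bounded, so \eqref{eq:main} applies. For
$\rho\asymp T^{\frac d{2\nu+2d}}$, Lemma~\ref{lem:matern} gives
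$\gamma_T(\rho)=O(\rho)$. Hence
$R_T=O(\rho\sqrt T)=O\big(T^{\frac{\nu+2d}{2\nu+2d}}\big)$.
\end{proof}

\end{document}
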